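# Sharp conditions for optimality of wavelet modified hierarchical basis preconditioners under local mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how accurate the approximate $L_2$-projection in the additive wavelet modified hierarchical basis (WHB) preconditioner has to be. The setting is linear finite elements on nested, shape regular, red-green refined simplicial meshes in dimension $d$, including the 3D meshes of Bornemann-Erdmann-Kornhuber (BEK). Existing optimality results on such meshes assume that the relative error $\gamma$ of the projection is sufficiently small. We show that a tolerance $\gamma$ guarantees optimality on all these meshes if and only if
$$\gamma<\gamma_d=\Big(\frac{3}{2^{d-1}(d+3)-1}\Big)^{1/2}.$$
Thus $\gamma_2=1/\sqrt3$ and $\gamma_3=\sqrt{3/23}$. The proof uses a converse to a known necessary condition: if the two-level projections are uniformly $L_2$-bounded, then $H^1$-stability of the multilevel projections implies optimality. We also show that particular approximations can be much cruder than the threshold. Mass lumping, with no iteration, gives an optimal preconditioner on all these meshes for $d\le3$. So does the lifted basis in which each new hat function is corrected only by its two fathers. Both fail on a uniformly refined cube for every $d\ge4$.

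## 1. Introduction

In this article, we study how much of the $L_2$-projection is needed to stabilize the hierarchical basis on locally refined meshes. The hierarchical basis method [19] is cheap, but its condition number grows with the number of levels when $d\ge2$. The WHB method of Vassilevski and Wang [16, 17] repairs this by subtracting from each new hat function an approximation of its $L_2$-projection onto the next coarser space. The accuracy demanded of this approximation determines the supports of the basis functions, and hence the cost of the method.

We consider the problem
$$-\nabla\cdot(p\nabla u)+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
on a bounded Lipschitz polyhedral domain $\Omega\subset\mathbb R^d$. The coefficients are bounded, $p$ is symmetric and uniformly positive definite, and $q\ge0$. Let $\mathcal S_0\subset\mathcal S_1\subset\cdots\subset H^1_0(\Omega)$ be the linear finite element spaces produced by red-green refinement, and let $Q_j$ be the $L_2$-projection onto $\mathcal S_j$. Writing $\|\cdot\|$ for the $L_2$-norm, we say that approximations $Q_j^a$ have *tolerance* $\gamma$ if
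$$\|(Q_j^a-Q_j)f\|\le\gamma\|Q_jf\|\qquad\text{for all }f\text{ and }j.\tag{1.1}$$

Vassilevski and Wang proved optimality on quasiuniform meshes for sufficiently small $\gamma$. Their perturbation argument requires the product of $\gamma$ and a two-level interpolation constant to be less than one. Aksoylu and Holst [1, §8] extended the result to 2D red-green and 3D BEK refinement [2], again for $\gamma$ below an unspecified $\gamma_0$. Both works also show that $H^1$-stability of the multilevel projections is necessary for optimality [1, §9]. We ask what the best $\gamma_0$ is, and whether this necessary condition is sufficient.

The closest related results concern other meshes or other bases. For translation invariant meshes, Lorentz and Oswald [10, 11] gave Fourier criteria for the stability of hierarchical bases, including bases with coarse grid corrections; see also [12]. Dahmen's general theory [5] starts from projections that are uniformly $L_2$-bounded across all levels, which the WHB projections need not be. Stevenson [14] constructed stable three-point bases on general meshes, using fine rather than coarse hat functions for the correction.

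There are three main results, all for meshes satisfying Assumptions 2.1–2.3.

1. If the two-level projections are uniformly $L_2$-bounded, then $H^1$-stability is equivalent to optimality (Theorem 3.1).
2. The best $\gamma_0$ is $\gamma_d$, and the endpoint is excluded (Theorem 5.2). Above $\gamma_d$ the condition number can grow exponentially, even for self-adjoint local approximations (Theorem 5.3).
3. For $d\le3$ no small parameter is needed: mass lumping and the two-father lifting of Schröder and Sweldens [13] are both optimal. For $d\ge4$ both fail on a uniformly refined cube (Theorem 6.1).

***Outline of the paper.*** In §2, we describe the meshes and the preconditioner. The optimality criterion is proved in §3. In §4, we find the best bound for nodal interpolation in $L_2$, which leads to the sharp tolerance in §5. The two lumped methods are analyzed in §6, and §7 contains concluding remarks.

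## 2. Preliminaries and the BPX norm equivalence

### 2.1. The refinement procedure

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, let $e_0=-(e_1+\dots+e_d)$, and put $e_B=\sum_{i\in B}e_i$ for $B\subset\{0,\dots,d\}$. In the Freudenthal triangulation $\mathcal F$ [8], the simplices containing $y\in\mathbb Z^d$ are
$$\operatorname{conv}\{y,\ y+e_{\pi_1},\ \dots,\ y+e_{\pi_1}+\dots+e_{\pi_d}\},$$
one for each ordering $\pi$ of $\{0,\dots,d\}$. The mesh $\mathcal F$ divides each simplex of $2\mathcal F$ into $2^d$ sons of equal volume. A *red* refinement is an affine image of this subdivision. For $d=3$ it is octasection along any of the three interior diagonals. Any other subdivision is called *green*.

We consider triangulations $\mathcal T_0,\mathcal T_1,\dots$ of $\Omega$ with the following properties.

**Assumption 2.1.** The triangulations are conforming, nested and uniformly shape regular. Every vertex of a son is a corner or an edge midpoint of its father.

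**Assumption 2.2.** In forming $\mathcal T_{j+1}$, only simplices that arise from $\mathcal T_0$ by exactly $j$ red refinements may be subdivided.

**Assumption 2.3.** A green subdivision leaves at least one edge at each corner unbisected. For $d=3$, it bisects one or two edges, or it quadrasects one face and joins the four triangles to the opposite corner.

For $d=3$ this is the BEK setting of [1]. The *model hierarchy* is $\mathcal T_j=2^{-j}\mathcal F$ on $\Omega=(-1,1)^d$.

Simplices subdivided at step $j$, and their sons, have diameter $\simeq2^{-j}$. All simplices of $\mathcal T_j$ have diameter $\gtrsim2^{-j}$. A simplex that is not subdivided at step $j$ is never subdivided. The constants in $\simeq$ and $\lesssim$ are independent of the levels.

We assume $\mathcal S_0\ne\{0\}$ and put $\mathcal S=\bigcup_j\mathcal S_j$. The hat functions of $\mathcal S_j$ are $\phi_x^{(j)}$, and $I_j$ is nodal interpolation onto $\mathcal S_j$. Operator norms and adjoints refer to $L_2$ unless stated otherwise.

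For an affine function $g$ on a simplex $K$ with vertices $x$,
$$\|g\|_K^2=\frac{|K|}{(d+1)(d+2)}\Big(\sum_xg(x)^2+\Big(\sum_xg(x)\Big)^2\Big).\tag{2.1}$$
Define the lumped inner products and an operator $M_j$ on $\mathcal S_j$ by
$$\langle u,v\rangle_K=\frac{|K|}{d+1}\sum_xu(x)v(x),\qquad\langle u,v\rangle_j=\sum_{K\in\mathcal T_j}\langle u,v\rangle_K,\qquad\langle M_ju,v\rangle_j=(u,v).$$
Then $M_j$ is self-adjoint in both inner products. By (2.1), its spectrum lies in $[\frac1{d+2},1]$; see [18].

### 2.2. The BPX norm

With $Q_{-1}=0$, let $\mathcal W_j=(Q_j-Q_{j-1})\mathcal S$ and define the Bramble-Pasciak-Xu norm [4] by
$$\|u\|_{\rm BPX}^2=\sum_{j\ge0}4^j\|(Q_j-Q_{j-1})u\|^2 .$$
The next lemma is known for $d=2$ [3, 6] and $d=3$ [1]. We include the standard argument so as to cover every $d$.

**Lemma 2.4.** $\|u\|_{\rm BPX}\simeq\|u\|_{H^1}$ *for* $u\in\mathcal S$.

*Proof.* Let $v\in\mathcal S_k$ and $w\in\mathcal S_j$ with $k\le j$. Integration by parts on each $\tau\in\mathcal T_k$ and inverse inequalities give
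$$|(\nabla v,\nabla w)|\le\sum_\tau\|\nabla v\|_{\partial\tau}\|w\|_{\partial\tau}\lesssim2^{-(j-k)/2}\,2^k\|v\|\,2^j\|w\|.$$
Hence $\|u\|_{H^1}\lesssim\|u\|_{\rm BPX}$.

For the converse, extend $u$ by zero and fix $j$. At each interior vertex $x$ of $\mathcal T_j$, choose a simplex of $\mathcal T_j$ containing $x$, if possible one that is never subdivided. Let $v(x)$ be the value at $x$ of the best affine $L_2$-approximation of $u$ on that simplex. This defines $v\in\mathcal S_j$, and $v=u$ on all simplices that are never subdivided.

For any other $\tau\in\mathcal T_j$, let $B_\tau$ be a ball of radius $\simeq2^{-j}$ containing the neighbors of $\tau$ and the $2^{-j}$-neighborhood of $\tau$. For every affine $\ell$ and every vertex $x$ of $\tau$,
$$|v(x)-\ell(x)|\lesssim2^{jd/2}\|u-\ell\|_{B_\tau}.$$
At a boundary vertex this holds because $u$ vanishes on a fixed fraction of $B_\tau$. The balls have bounded overlap, so the Bramble-Hilbert lemma gives
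$$\|u-Q_ju\|\le\|u-v\|\lesssim\|u-g\|_{L_2(\mathbb R^d)}+4^{-j}|g|_{H^2(\mathbb R^d)}\qquad\text{for all }g\in H^2(\mathbb R^d).$$
Take $\hat g=\hat u\,1_{|\xi|\le2^j}$. Squaring and summing gives $\sum_j4^j\|u-Q_ju\|^2\lesssim\|u\|_{H^1}^2$. ∎

### 2.3. The WHB preconditioner

Given linear maps $Q_j^a:\mathcal S_{j+1}\to\mathcal S_j$, define the two-level projections and their products by
$$P_j=I_j+Q_j^a(I-I_j):\mathcal S_{j+1}\to\mathcal S_j,\qquad P_{k,j}=P_k\cdots P_{j-1}:\mathcal S_j\to\mathcal S_k,$$
with $P_{k,k}=I$. For $u\in\mathcal S_j$ and $j\ge k$, put $\tilde Q_ku=P_{k,j}u$. This does not depend on $j$, and $\tilde Q_k\tilde Q_l=\tilde Q_{\min\{k,l\}}$. With $\tilde Q_{-1}=0$, set
$$\|u\|_{\rm WHB}^2=\sum_{j\ge0}4^j\|(\tilde Q_j-\tilde Q_{j-1})u\|^2 .$$

The WHB basis consists of $\psi_x^{(0)}=\phi_x^{(0)}$ and the functions $\psi_x^{(j)}=(I-Q_{j-1}^a)\phi_x^{(j)}$ for the nodes $x$ that are new at level $j$. The preconditioner on $\mathcal S_J$ is
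$$H_Ju=\sum_{j=0}^J2^{j(d-2)}\sum_x(u,\psi_x^{(j)})\psi_x^{(j)}.$$

Suppose $\sup_j\|P_j\|<\infty$. The map $I-P_{j-1}$ takes the span of the new hat functions onto $\ker P_{j-1}$, and its inverse $I-I_{j-1}$ is uniformly bounded by Theorem 4.3 below. Hence $\|\sum_xc_x\psi_x^{(j)}\|^2\simeq2^{-jd}\sum_xc_x^2$, and $(H_J^{-1}u,u)\simeq\|u\|_{\rm WHB}^2$. The preconditioned condition numbers are therefore bounded in $J$ exactly when
$$\|u\|_{\rm WHB}\simeq\|u\|_{H^1},\qquad u\in\mathcal S.\tag{2.2}$$
We then call the method *optimal*.

Two elementary identities will be used repeatedly. Any projection $P$ of $\mathcal S_{j+1}$ onto $\mathcal S_j$ satisfies
$$\|P\|^2=1+\|P|_{\mathcal W_{j+1}}\|^2,\tag{2.3}$$
as one sees by forming $PP^*$. Also, (1.1) says precisely that $Q_j^a=(I-R_j)Q_j$ for an operator $R_j$ on $\mathcal S_j$ with $\|R_j\|\le\gamma$. For $w\in\mathcal W_{j+1}$ we have $Q_j(w-I_jw)=-I_jw$, and so
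$$P_jw=R_jI_jw.\tag{2.4}$$

## 3. $H^1$-stability and WHB optimality

The implication (a) ⇒ (b) below is the known necessary condition, and (c) ⇒ (a) is a standard summation. The new step is (b) ⇒ (c). It ends with the argument used by Datko [7] to pass from square summability to exponential decay.

**Theorem 3.1.** *Suppose $\sup_j\|P_j\|<\infty$. The following are equivalent.*

(a) *The WHB method is optimal.*

(b) $\|\tilde Q_ku\|_{H^1}\lesssim\|u\|_{H^1}$ *for all $k$ and all $u\in\mathcal S$.*

(c) *There are $C$ and $\rho<2$ such that $\|P_{k,j}\|\le C\rho^{j-k}$ for all $k\le j$.*

*Under* (c),
$$\tfrac12\|u\|_{\rm BPX}\le\|u\|_{\rm WHB}\le\Big(1+\frac{3C\rho}{2-\rho}\Big)\|u\|_{\rm BPX}.\tag{3.1}$$

*Proof.* (a) ⇒ (b). This follows from $\|\tilde Q_ku\|_{\rm WHB}\le\|u\|_{\rm WHB}$.

(b) ⇒ (c). For $j\ge1$ we have $(\tilde Q_j-\tilde Q_{j-1})u=(I-P_{j-1})(I-Q_{j-1})\tilde Q_ju$. By (b) and Lemma 2.4, its norm is $\lesssim2^{-j}\|\tilde Q_ju\|_{\rm BPX}\lesssim2^{-j}\|u\|_{\rm BPX}$. Summing over $j>k$ gives a constant $c_0$ with
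$$\|\tilde Q_ku-Q_ku\|\le\|\tilde Q_ku-u\|\le c_02^{-k}\|u\|_{\rm BPX}.\tag{3.2}$$

Fix $g\in\mathcal S_k$ and put $g_j=P_{k,j}^*g\in\mathcal S_j$ for $j\ge k$. Since $P_{j-1}$ is the identity on $\mathcal S_{j-1}$, we have $Q_{j-1}g_j=g_{j-1}$. Thus $w_j=g_j-g_{j-1}\in\mathcal W_j$. For $u=\sum_{j=k+1}^J4^{-j}w_j$ we have $Q_ku=0$ and
$$(\tilde Q_ku,g)=(u,g_J)=\sum_{j=k+1}^J4^{-j}\|w_j\|^2=\|u\|_{\rm BPX}^2 .$$
By (3.2) and letting $J\to\infty$, we obtain $\sum_{j>k}4^{-j}\|w_j\|^2\le c_0^24^{-k}\|g\|^2$. Since $\|g_j\|^2=\|g\|^2+\sum_{k<l\le j}\|w_l\|^2$, it follows that
$$\sum_{j\ge k}4^{-j}\|g_j\|^2\le A\,4^{-k}\|g\|^2,\qquad A=\tfrac43(1+c_0^2).$$

Now $g_j=P_{l,j}^*g_l$ for $j\ge l\ge k$, so the same estimate applies from any level $l$. For the tails $t_l=\sum_{j\ge l}4^{-j}\|g_j\|^2$, it reads $t_l\le A(t_l-t_{l+1})$. Hence
$$4^{-j}\|g_j\|^2\le t_j\le(1-1/A)^{j-k}A\,4^{-k}\|g\|^2 .$$
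This is (c), with $\rho=2\sqrt{1-1/A}$.

(c) ⇒ (a). Write $u=\sum_jw_j$ with $w_j\in\mathcal W_j$. Then $\delta_k=\tilde Q_ku-Q_ku=\sum_{j>k}P_{k,j}w_j$ satisfies
$$2^k\|\delta_k\|\le C\sum_{j>k}(\rho/2)^{j-k}\,2^j\|w_j\|.$$
Since $(\tilde Q_k-\tilde Q_{k-1})u=w_k+\delta_k-\delta_{k-1}$, Young's convolution inequality gives the upper bound in (3.1). The lower bound follows in the same way from $\|w_k\|\le\sum_{j\ge k}\|(\tilde Q_j-\tilde Q_{j-1})u\|$. Lemma 2.4 then gives (2.2). ∎

**Remark 3.2.** For $u\in\mathcal S_J$ we have $\|\tilde Q_ku\|\le2\|u\|_{\rm WHB}$ and $\|u\|_{H^1}\lesssim2^J\|u\|$. So the condition number at level $J$ is $\gtrsim4^{-J}\|P_{k,J}\|^2$.

## 4. The $L_2$-norm of nodal interpolation

The estimates in this section are local and affine invariant. Fix $\tau\in\mathcal T_j$ and normalize $|\tau|=1$. An unrefined simplex counts as its own son. Let $V_\tau$ be the space of continuous functions that are affine on the sons, and let $I_\tau$ be interpolation at the corners of $\tau$.

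We use the letter $a$ for corners, $x$ for vertices of sons, and $K$ for sons, and we write $u_x=u(x)$. Let $\omega_x$ be the total volume of the sons containing $x$. By (2.1),
$$N(u):=(d+1)(d+2)\|u\|_\tau^2=\sum_x\omega_xu_x^2+\sum_K|K|\Big(\sum_{x\in K}u_x\Big)^2.\tag{4.1}$$
For affine $g$ of mean zero, (2.1) also gives $\langle g,g\rangle_\tau=(d+2)\|g\|_\tau^2$.

**Lemma 4.1.** *For $u\in V_\tau$,*
$$\langle I_\tau u,I_\tau u\rangle_\tau\le2^d(d+2)\|u\|_\tau^2 .$$
*If $\tau$ is not red-refined, the constant can be halved.*

*Proof.* By (4.1), it suffices to show that $\omega_a\ge2^{-d}$ always, and that $\omega_a\ge2^{1-d}$ if $\tau$ is not red-refined. The vertices of the sons have half-integer barycentric coordinates, so each son has volume at least $2^{-d}$. This settles the claim if two sons contain $a$. If only one does, its volume is $2^{-k}$, where $k$ is the number of bisected edges at $a$. Now use Assumption 2.3. ∎

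For red refinement we identify the extremal function. Put
$$\Lambda_d=2^{d-1}(d+3).$$
Let $\chi_y$ be the indicator of $y+2\mathbb Z^d$. Let $z$ be the piecewise linear function on $\mathcal F$ with nodal values
$$z=2^{d-1}\Big((d+3)\chi_0-\sum_{i=0}^d\chi_{e_i}\Big).$$

**Lemma 4.2.** *For $\tau\in2\mathcal F$, we have $I_\tau z=\Lambda_d$ and $(z,u)_\tau=\int_\tau I_\tau u$ for all $u\in V_\tau$.*

*Proof.* The first claim is immediate. For the second, put $n=d+1$ and $\mu_b=b!\,(n-b)!/(n+1)!$. The edge from $y$ to $y+e_B$ lies in $|B|!\,(n-|B|)!$ simplices, each of volume $1/d!$. By (2.1), the hat function $\phi_y$ of $\mathcal F$ satisfies
$$(z,\phi_y)=\sum_{B\subset\{0,\dots,d\}}\mu_{|B|}\,z(y+e_B).$$
Here the empty set and the full set together supply the diagonal term.

After a translation by $2\mathbb Z^d$, we may take $y=e_C$ with $c=|C|<n$. Modulo $2\mathbb Z^d$, two vectors $e_B$ agree exactly when their index sets are equal or complementary. Since $\mu_b=\mu_{n-b}$,
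$$(z,\phi_y)=2^d\big((n+2)\mu_c-c\,\mu_{c-1}-(n-c)\mu_{c+1}\big),$$
with the middle term omitted for $c=0$. We have $(n-c)\mu_{c+1}=(c+1)\mu_c$, and $c\mu_{c-1}=(n-c+1)\mu_c$ for $c\ge1$. So $(z,\phi_y)$ is $0$ for $c\ge1$ and $2^d$ for $c=0$. In both cases it equals the integral of the interpolant of $\phi_y$ on $2\mathcal F$.

Consider the linear maps that permute the $e_i$ and preserve $C$. They preserve $z$, $\phi_y$ and both meshes, and they act transitively on the simplices of $2\mathcal F$ containing $y$. Each of these simplices therefore contributes equally to each of the two integrals. ∎

**Theorem 4.3.** *As a map from $\mathcal S_{j+1}$ to $\mathcal S_j$, the interpolant satisfies $\|I_j\|^2\le\Lambda_d$. On the model hierarchy, $\|I_j\|^2\to\Lambda_d$.*

*Proof.* If $\tau$ is not red-refined, Lemma 4.1 gives $\|I_\tau u\|_\tau^2\le2^{d-1}(d+2)\|u\|_\tau^2$.

If $\tau$ is red-refined, transfer $z$ to $\tau$ and write
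$$u=\alpha z+u',\qquad(z,u')_\tau=0.\tag{4.2}$$
By Lemma 4.2, $I_\tau u'$ has mean zero, so it is orthogonal to $I_\tau z$. Moreover, $\|z\|_\tau^2=\Lambda_d$ and $\|I_\tau z\|_\tau^2=\Lambda_d^2$, while Lemma 4.1 gives $\|I_\tau u'\|_\tau^2\le2^d\|u'\|_\tau^2$. Thus $\|I_\tau u\|_\tau^2\le\Lambda_d\|u\|_\tau^2$, and we sum over $\tau$.

On the model hierarchy, take $u(x)=z(2^{j+1}x)$ at the interior nodes. Equality then holds on every $\tau$ outside a boundary layer of volume $O(2^{-j})$. ∎

Equivalently, $1-1/\Lambda_d$ is the square of the best strengthened Cauchy-Schwarz constant for the mass matrix. The planar value $9/10$ is not new; constants of this kind are used in algebraic multilevel iteration [9].

In three dimensions we need a finer estimate. Label the corners of a red-refined tetrahedron $a_0,\dots,a_3$, with indices modulo 4, so that the interior diagonal joins the midpoints $m_{02}$ and $m_{13}$. The inner sons are $\{m_{02},m_{13},m_{i-1,i},m_{i,i+1}\}$. The weights $\omega_x$ are $\frac18$ at the corners, $\frac12$ at $m_{i,i+1}$, and $\frac34$ on the diagonal.

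The subdivision is invariant under the swaps $0\leftrightarrow2$ and $1\leftrightarrow3$, and under $i\mapsto i+1$. The affine functions of mean zero are spanned by
$$g_A=(1,0,-1,0),\qquad(0,1,0,-1),\qquad g_B=(1,-1,1,-1),$$
listed by their corner values. They have different parities under the swaps, so they are mutually orthogonal for every invariant quadratic form. The second is a rotation of $g_A$.

A function $u\in V_\tau$ with the symmetries of $g_A$ has corner values $sg_A$. Its other values are $t$ at $m_{01},m_{30}$, $-t$ at $m_{12},m_{23}$, and zero on the diagonal. A function with the symmetries of $g_B$ has corner values $sg_B$, values $t$ and $-t$ at $m_{02}$ and $m_{13}$, and zero elsewhere. In these two cases (4.1) becomes
$$N_A=\tfrac12s^2+st+4t^2,\qquad N_B=s^2+st+2t^2.\tag{4.3}$$

**Lemma 4.4.** *For $d=3$ and $u\in V_\tau$,*
$$384\,\|u\|_\tau^2\ge17\langle I_\tau u,I_\tau u\rangle_\tau-\|I_\tau u\|_\tau^2 .$$

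*Proof.* If $\tau$ is not red-refined, use Lemma 4.1 and $384/20>17$.

Otherwise the splitting (4.2) is orthogonal for all three forms. Equality holds for $z$, because $\Lambda_3=24$. It remains to treat $u$ for which $g=I_\tau u$ has mean zero.

The minimum of $N(u)$ subject to $I_\tau u=g$ is an invariant quadratic form in $g$, and the minimizer inherits the symmetries of $g$. Minimizing (4.3) over $t$ gives $\frac7{16}s^2$ and $\frac78s^2$. Both equal $\frac7{32}\sum_ag_a^2$. Hence $\|u\|_\tau^2\ge\frac7{160}\langle g,g\rangle_\tau$. Finally, $384\cdot\frac7{160}=17-\frac15$. ∎

## 5. Establishing the sharp tolerance

Put $\sigma_j=\|I_j|_{\mathcal W_{j+1}}\|$, so that $\|I_j\|^2=1+\sigma_j^2$ by (2.3). The worst case permitted by (1.1) can be computed exactly on any hierarchy.

**Theorem 5.1.** *If the $Q_j^a$ have tolerance $\gamma$, then*
$$\|P_{k,j}\|^2\le\prod_{l=k}^{j-1}(1+\gamma^2\sigma_l^2).\tag{5.1}$$
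*There is a single sequence of self-adjoint $Q_j^a$ with tolerance $\gamma$ for which equality holds for all $k\le j$.*

*Proof.* By (2.3) and (2.4), $\|P_l\|^2\le1+\gamma^2\sigma_l^2$, which gives (5.1).

For equality, start from a unit vector $v_0\in\mathcal S_0$, and suppose a unit vector $v_l\in\mathcal S_l$ has been chosen. If $\sigma_l=0$, put $R_l=0$ and $v_{l+1}=v_l$. Otherwise choose a unit vector $w\in\mathcal W_{l+1}$ with $\|I_lw\|=\sigma_l$. Let $U$ be a self-adjoint isometry of $\mathcal S_l$ with $UI_lw=\sigma_lv_l$; a reflection or the identity will do. Put
$$R_l=\gamma U,\qquad v_{l+1}=\frac{v_l+\gamma\sigma_lw}{(1+\gamma^2\sigma_l^2)^{1/2}}.$$
Then $v_{l+1}$ is a unit vector, and (2.4) gives $P_lv_{l+1}=(1+\gamma^2\sigma_l^2)^{1/2}v_l$. ∎

**Theorem 5.2.** *Let $\gamma_d=\sqrt{3/(\Lambda_d-1)}$. If $\gamma<\gamma_d$, every WHB method with tolerance $\gamma$ is optimal on every hierarchy satisfying Assumptions 2.1–2.3. If $\gamma\ge\gamma_d$, some WHB method with tolerance $\gamma$ is not optimal on the model hierarchy.*

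*Proof.* By Theorem 4.3, $\sigma_l^2\le\Lambda_d-1$. For $\gamma<\gamma_d$, condition (c) of Theorem 3.1 therefore holds with $C=1$ and $\rho^2=1+\gamma^2(\Lambda_d-1)<4$.

For $\gamma\ge\gamma_d$, take the extremal sequence of Theorem 5.1 on the model hierarchy. By Theorem 4.3, $\lim_{k\to\infty}\|P_{k,k+n}\|\ge2^n$ for every $n$. So (c) fails, and the method is not optimal. ∎

For example, two Chebyshev steps for the mass matrix, with diagonal scaling and zero initial guess, have tolerance $9/41$ for $d=2$ and $2/7$ for $d=3$. Both values are below the threshold.

The operators in Theorem 5.1 are not local. We call the $Q_j^a$ *local* if they enlarge supports by at most $O(2^{-j})$. Requiring locality does not raise the threshold.

**Theorem 5.3.** *Let $\gamma>\gamma_d$. On the model hierarchy there are local self-adjoint $Q_j^a$ with tolerance $\gamma$ for which the condition number grows exponentially in $J$.*

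*Proof.* Let $I_c$ be interpolation from $\mathcal F$ to $2\mathcal F$, and let $\phi_y^c$ denote the hat functions of $2\mathcal F$. By Lemma 4.2, $z-1$ is orthogonal to every $\phi_y^c$. The mean squares of $z-1$ and $I_c(z-1)$ are $\Lambda_d-1$ and $(\Lambda_d-1)^2$.

Set the nodal values of $z-1$ outside $[-L,L]^d$ to zero. This destroys $O(L^{d-1})$ orthogonality relations, each by $O(1)$. We restore them by subtracting bounded multiples of the functions $\phi_y-2^{-d-1}\phi_y^c$, $y\in2\mathbb Z^d$. By (2.1), such a function is orthogonal to every coarse hat function except $\phi_y^c$; compare [15].

Take $L$ large and normalize. Since $\gamma^2(\Lambda_d-1)>3$, we obtain a compactly supported $w$, orthogonal to all $\phi_y^c$, with
$$\|w\|=1,\qquad\sigma:=\|I_cw\|>\sqrt3/\gamma .$$
For $j\ge j_0$, the functions $w_j=2^{jd/2}w(2^j\cdot)$ belong to $\mathcal W_j$, and so they are orthonormal.

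Choose $n$ with $\gamma\sigma(1-4^{-n})>\sqrt3$, and put $\alpha_i=\sqrt3\,\gamma\sigma2^{-i}$ for $1\le i\le n$. Then $\sum\alpha_i^2\le\gamma^2\sigma^2$ and $\sum\alpha_i2^{-i}>1$. Hence $\sum\alpha_i\rho^{-i}=1$ for some $\rho>2$.

Fix $\nu\ge1$ with $(\frac{d+1}{d+2})^\nu\le\gamma$, and put $k=j_0+n$. For $j<k$, let $R_j=(I-M_j)^\nu$. For $j\ge k$, put
$$y_j=I_jw_{j+1},\qquad v_j=\sum_{i=1}^n\alpha_iw_{j+1-i}.$$
Let $E_j$ be the orthogonal projection onto the span of $y_j$ and $v_j$. Let $U_j$ be a self-adjoint isometry of this span taking $y_j/\sigma$ to $v_j/\|v_j\|$. Define
$$R_j=(I-E_j)(I-M_j)^\nu(I-E_j)+\frac{\|v_j\|}{\sigma}U_jE_j .$$
Then $R_j$ is self-adjoint, $\|R_j\|\le\gamma$, and $P_jw_{j+1}=v_j$ by (2.4).

The operator $(I-(I-M_j)^\nu)Q_j$ is local, since it is a polynomial in $M_j$ applied to the local operator $M_jQ_j$. It differs from $Q_j^a=(I-R_j)Q_j$ by rank-one terms whose factors are supported within $O(2^{-j})$ of the origin. So $Q_j^a$ is local.

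Finally, let $c_j=(\tilde Q_kw_j,\,w_{j_0}+\dots+w_k)$. Then $c_j=1$ for $j_0\le j\le k$, and $c_{j+1}=\sum_i\alpha_ic_{j+1-i}$ for $j\ge k$. Induction gives $c_j\ge\rho^{j-k}$. Thus $\|P_{k,J}\|\gtrsim\rho^J$, and Remark 3.2 applies. ∎

## 6. Optimality with mass lumping

The threshold $\gamma_d$ allows for the worst possible error operator. We now treat two specific choices directly.

**(L) Mass lumping.** Define $Q_j^a$ by $\langle Q_j^af,v\rangle_j=(f,v)$ for $v\in\mathcal S_j$. Then $R_j=I-M_j$. The resulting tolerance $\frac{d+1}{d+2}$ exceeds $\gamma_d$ for $d=2,3$.

**(F) Two-father lifting** [13]. Define $Q_j^a$ by $\langle Q_j^af,v\rangle_j=\langle f,v\rangle_{j+1}$ for $v\in\mathcal S_j$. For the midpoint $m$ of an edge $ab$, this gives
$$\psi_m^{(j+1)}=\phi_m^{(j+1)}-\sum_{y\in\{a,b\}}\frac{\int\phi_m^{(j+1)}}{2\int\phi_y^{(j)}}\,\phi_y^{(j)},$$
where boundary fathers are omitted.

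In both cases $\sup_j\|P_j\|<\infty$, by Theorem 4.3 and the equivalence of the lumped and $L_2$ norms.

**Theorem 6.1.** *For $d\le3$, methods* (L) *and* (F) *are optimal on every hierarchy satisfying Assumptions 2.1–2.3. So are the methods with $R_j=(I-M_j)^\nu$, $\nu\ge1$. For $d\ge4$, neither* (L) *nor* (F) *is optimal on the model hierarchy.*

By Theorem 3.1, the positive statements follow once $\sup_j\|P_j\|^2<4$.

### 6.1. Method (L) for $d\le3$

Put $\eta(\lambda)=1/16$ for $d\le2$, and $\eta(\lambda)=(17-\lambda)/384$ for $d=3$. Let $G=\eta(M_j)M_j^{-1}$. Then $0<G<I$, and summing Lemma 4.1 or Lemma 4.4 over $\tau$ gives
$$\|u\|^2\ge(GI_ju,I_ju),\qquad u\in\mathcal S_{j+1}.$$

Let $w\in\mathcal W_{j+1}$ and $y=I_jw$. Apply this inequality to $u=w+G(I-G)^{-1}y$, whose two terms are orthogonal. The result is
$$\|w\|^2\ge(G(I-G)^{-1}y,y).$$
Since $P_jw=(I-M_j)^\nu y$, (2.3) gives
$$\|P_j\|^2\le1+\max_{\frac1{d+2}\le\lambda\le1}(1-\lambda)^2\Big(\frac{\lambda}{\eta(\lambda)}-1\Big).$$

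For $d\le2$, the maximum is $125/64$, attained at $\lambda=3/8$. For $d=3$, the function to be maximized is $(1-\lambda)^2(385\lambda-17)/(17-\lambda)$. With $t=11\lambda-4$,
$$
\begin{aligned}
121\big[3(17-\lambda)-(1-\lambda)^2(385\lambda-17)\big]&=(507-385\lambda)t^2-26t+12\\
&\ge122t^2-26t+12>10 .
\end{aligned}
$$
Hence $\|P_j\|^2\le4-\frac{10}{121\cdot17}<4$. ∎

### 6.2. Method (F) for $d\le3$

We use the local notation of §4. For $u\in V_\tau$ and affine $g$, put
$$F_\tau(u,g)=\langle I_\tau u,g\rangle_\tau+\sum_K\langle u-I_\tau u,g\rangle_K .$$
Then $\sum_\tau F_\tau(u,g)=\langle P_ju,g\rangle_j$ for $u\in\mathcal S_{j+1}$ and $g\in\mathcal S_j$. Also $F_\tau(u,1)=\int_\tau u$, and $F_\tau(u,g)=\langle u,g\rangle_\tau$ when $u$ is affine.

**Lemma 6.2.** *If $d\le3$ and $g$ has mean zero on $\tau$, then*
$$F_\tau(u,g)^2\le\tfrac{16}7(d+2)\,\|u\|_\tau^2\,\langle g,g\rangle_\tau .$$

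*Proof.* We have $\omega_a+\frac12\sum_m\omega_m=1$, where the sum is over the midpoints of the bisected edges at $a$. Hence $(d+1)F_\tau(u,g)=\sum_xf_xu_x$, with
$$f_m=\omega_mg_m,\qquad f_a=\omega_ag_a+\tfrac14\sum_{m=m_{ab}}\omega_m(g_a-g_b).$$
We must show that the quadratic form $\Phi(g)=\sup_u(\sum_xf_xu_x)^2/N(u)$ is at most $\frac{16}7\sum_ag_a^2$. For any numbers $k_K$, (4.1) and the Cauchy-Schwarz inequality give
$$\Phi(g)\le\sum_x\omega_x^{-1}\Big(f_x-\sum_{K\ni x}k_K\Big)^2+\sum_K|K|^{-1}k_K^2.\tag{6.1}$$

*Case 1: no edge, one edge, or two disjoint edges are bisected.* Take all $k_K=0$. A bisected edge $ab$ has $\omega_a=\omega_b=\frac12$ and $\omega_m=1$. Its three nodes contribute $\frac32(g_a^2+g_b^2)-g_ag_b\le2(g_a^2+g_b^2)$ to (6.1). Any other corner contributes $g_a^2$.

In Cases 2 and 3 with $d=3$, the sons are cones with apex $a_3$ over a subdivided face. The function $h=(1,1,1,-3)$ is constant on that face and sums to zero on each son. So the functional $\sum_xf_xu_x$ belonging to $h$ is the $N$-inner product with $h$. Consequently $\Phi(h)=\sum_ah_a^2$, and $h$ is $\Phi$-orthogonal to every $g$ with $\sum_ah_ag_a=0$. It therefore suffices in these cases to treat $g$ with $g_{a_3}=0$.

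*Case 2: a triangle, or one face of a tetrahedron, is quadrasected.* On that triangle $\omega_a=\frac14$ and $\omega_m=\frac34$. Thus $f_a=\frac{13}{16}g_a$ and $f_{m_{ab}}=\frac38(g_a+g_b)$. Take $k_K=\frac38g_a$ on the son at the corner $a$, and zero on the central son. The terms at the midpoints and at the apex vanish, and (6.1) gives $\Phi(g)\le\frac{85}{64}\sum_ag_a^2$.

*Case 3: two adjacent edges of a tetrahedron are bisected.* After relabeling, the sons are the cones over $a_0m_{01}m_{02}$, $m_{01}m_{02}a_2$ and $m_{01}a_1a_2$. Their volumes are $\frac14,\frac14,\frac12$. For $g=(s,t,-s-t,0)$ the data are:

| $x$ | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $m_{01}$ | $m_{02}$ |
|---|---|---|---|---|---|---|
| $4\omega_x$ | $1$ | $2$ | $3$ | $4$ | $4$ | $2$ |
| $4f_x$ | $3s-\frac12t$ | $3t-s$ | $-4s-\frac72t$ | $0$ | $2s+2t$ | $-t$ |

Take $k_K=s/4$ on the first son and zero on the others. Then
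$$\Phi(g)\le\frac{71s^2+38st+62t^2}{24}=2\sum_ag_a^2-\frac{25s^2+58st+34t^2}{24}.$$
The subtracted form is nonnegative, because $58^2<4\cdot25\cdot34$.

*Case 4: a red tetrahedron.* By symmetry it suffices to treat $g_A$ and $g_B$, and to take the supremum over $u$ with the same symmetries. In the variables of (4.3), the functional $\sum_xf_xu_x$ is $\frac32s+t$ for $g_A$ and $\frac52s+\frac32t$ for $g_B$. This gives $\Phi(g_A)=\frac{32}7$ and $\Phi(g_B)=\frac{44}7$. The corresponding values of $\sum_ag_a^2$ are $2$ and $4$. ∎

Now write a general affine $g$ as $\bar g+g'$, with $\bar g$ constant and $g'$ of mean zero. The $L_2(\tau)$-representative of $F_\tau(\cdot,1)$ is $1$. It is orthogonal to the representative of $F_\tau(\cdot,g')$, because $F_\tau(1,g')=0$. Moreover, $\langle g,g\rangle_\tau-\|g\|_\tau^2=\frac{d+1}{d+2}\langle g',g'\rangle_\tau$. Lemma 6.2 therefore yields
$$F_\tau(u,g)^2\le\|u\|_\tau^2\big((1+c)\langle g,g\rangle_\tau-c\|g\|_\tau^2\big),\qquad c=\tfrac{365}{28}.$$
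Here $c$ is the largest value of $\big(\frac{16}7(d+2)-1\big)\frac{d+2}{d+1}$ for $d\le3$.

Put $v=P_ju$ and $g=M_jv$, so that $\langle v,g\rangle_j=\|v\|^2$. Summing over $\tau$ with the Cauchy-Schwarz inequality gives
$$\|v\|^4\le\|u\|^2\big(((1+c)M_j-cM_j^2)v,v\big)\le\frac{(1+c)^2}{4c}\|u\|^2\|v\|^2 .$$
Hence $\|P_j\|^2<3.78$. ∎

### 6.3. Failure for $d\ge4$

Consider the model hierarchy at levels $j\ge1$, and put $\varepsilon=2^{-d}$. Let $\Sigma^{(j)}$ be the sum of the hat functions at the $r=2^{d+1}-2$ neighbors of the origin. The fine neighbors $m$ of the origin are the midpoints of the coarse edges there. Thus $\phi_0^{(j+1)}=\phi_0^{(j)}-\frac12\Sigma^{(j+1)}$, and
$$P_j\phi_0^{(j+1)}=\phi_0^{(j)}-\tfrac12P_j\Sigma^{(j+1)}.\tag{6.2}$$

*Method* (F). Here $P_j\Sigma^{(j+1)}=\frac\varepsilon2(r\phi_0^{(j)}+\Sigma^{(j)})$. By (6.2), the functions $u_j=r\phi_0^{(j)}-\Sigma^{(j)}$ satisfy $P_ju_{j+1}=\frac12u_j$. Since $\|u_j\|=2^{d/2}\|u_{j+1}\|$, we get
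$$\|P_{1,j}\|\ge2^{(d/2-1)(j-1)}\ge2^{j-1}.$$
So condition (c) of Theorem 3.1 fails.

*Method* (L). Each $P_j\phi_m^{(j+1)}$ has nonnegative nodal values with sum $\varepsilon$, supported at the origin and its coarse neighbors. By (6.2), $P_j\phi_0^{(j+1)}$ is supported on the same nodes. Its nodal values also sum to $\varepsilon$, and they are nonpositive away from the origin. Its value at the origin is
$$\theta=1-\frac{(\phi_0^{(j)}-\phi_0^{(j+1)},\phi_0^{(j)})}{(1,\phi_0^{(j)})}\ge1-\frac2{d+2}\ge\frac23 .$$

Suppose $u\in\mathcal S_{j+1}$ has value $\alpha>0$ at the origin, and that its other nonzero nodal values lie at neighbors of the origin and have absolute sum at most $2\alpha$. Then
$$(P_ju)(0)\ge(\theta-2\varepsilon)\alpha\ge\tfrac{13}{24}\alpha .$$
The other nodal values of $P_ju$ have absolute sum at most $(\theta+\varepsilon)\alpha\le2(\theta-2\varepsilon)\alpha$, because $\theta\ge5\varepsilon$. So $P_ju$ satisfies the same hypothesis on level $j$.

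Starting from $\phi_0^{(j)}$, whose norm is $\simeq2^{-jd/2}$, we obtain
$$\|P_{1,j}\|\gtrsim\big(\tfrac{13}{24}\,2^{d/2}\big)^j\ge\big(\tfrac{13}6\big)^j .$$
Again (c) fails. This completes the proof of Theorem 6.1. ∎

## 7. Conclusion

In this article, we replaced the smallness assumption in the theory of the additive WHB preconditioner by exact conditions. For uniformly $L_2$-bounded two-level projections, optimality is equivalent to $H^1$-stability, and also to $L_2$-growth of the multilevel projections at a rate below 2 per level. On red-green meshes, the worst rate allowed by a tolerance $\gamma$ is $(1+\gamma^2(\Lambda_d-1))^{1/2}$. This gives the threshold $\gamma_d$, which does not depend on the shapes of the elements.

In two and three dimensions, the mass matrix need not be inverted even approximately beyond lumping, and a correction by the two fathers of each new node is already enough. We have not optimized the resulting condition number bounds. In particular, the estimate for method (L) in 3D lies close to the critical value, so the constant it gives in (3.1) is large. The multiplicative WHB method has not been treated here.
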